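# Learning a Lipschitz Matrix from Noisy Point Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz matrix bounds how fast a function varies in each direction. When this matrix is known, the cost of approximating the function is a covering number, which grows with the rank of the matrix rather than with the number of inputs. We show that nearly the same cost suffices when the matrix is unknown and only noisy function values are available. Our polynomial-time algorithm returns a uniformly accurate surrogate and an $\epsilon$-Lipschitz matrix with nearly the covering number of the unknown one. It needs no derivatives and no nondegeneracy assumption. The noise may be adversarial and may come within a doubly logarithmic factor of the target error. In particular, a Hölder-$\alpha$ ridge function of $r$ unknown combinations of $m$ inputs can be recovered to uniform error $\epsilon$ from $\epsilon^{-r/\alpha}+m$ evaluations, up to logarithmic factors. The algorithm samples an enlarged domain, and we show that this is unavoidable. A variant stays near the domain and is accurate outside a small set under an arbitrary input distribution. The main tool is a gradient outer-product matrix, averaged over all scales, whose signal and noise are both relative entropies.

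## 1. Introduction

Computer models with many inputs are expensive to explore, because a design that fills the input space grows exponentially with its dimension. Parameter reduction avoids this expense by finding the few directions that matter [1]. Hokanson and Constantine [2] encode these directions in a *Lipschitz matrix*. They show that the worst-case cost of approximation is the covering number of the domain in the metric this matrix defines.

That result assumes the matrix is given. Their estimates of the matrix from random samples converge at a rate that itself deteriorates with the dimension [2, sec. 3.7]. With *computational noise* [3], gradients give no constraint at all, and they leave open whether a low-rank matrix will be found when one exists [2, sec. 8.3]. Here we show that the matrix can be learned from noisy values at nearly the cost of using it.

### 1.1. Definition

All functions are Borel, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P=(x^\top Px)^{1/2}$. Following [2], the functions with Lipschitz matrix $L$ and noise level $\eta$ on $\mathcal D\subseteq\mathbb R^m$ are

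$$\mathcal L_\eta(\mathcal D,L)=\{f:\ |f(x)-f(y)|\le\|L(x-y)\|+\eta\ \text{ for all }x,y\in\mathcal D\}.$$

Each such $f$ has a noise-free envelope

$$f_0(x)=\inf_{y\in\mathcal D}\{f(y)+\|L(x-y)\|\},\qquad f_0\in\mathcal L_0(\mathbb R^m,L),\qquad 0\le f-f_0\le\eta\ \text{ on }\mathcal D.\tag{1.1}$$

Extending $f$ by $f_0$ shows that we may take $f$ to be defined on $\mathbb R^m$. Our hypotheses are therefore needed only on a region containing the domain and the queries.

Let $N_\rho(\mathcal D;L)$ be the least number of balls $\{x:\|L(x-x_j)\|\le\rho\}$, with $x_j\in\mathcal D$, that cover $\mathcal D$. Throughout, $\mathcal D$ lies in the ball of radius $R$ about the origin. In terms of the singular values $\sigma_i(L)$, define the *volume number*

$$V_\rho(L)=\prod_{i=1}^m\bigl(1+R^2\sigma_i(L)^2/\rho^2\bigr)^{1/2}.$$

If $L$ has rank $r$, then $V_\rho(L)\le(1+R\|L\|/\rho)^r$. If also $\mathcal D$ is the whole ball, comparing volumes in the directions with $R\sigma_i>\rho$ gives

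$$V_\rho(L)\le2^{r/2}N_\rho(\mathcal D;L).\tag{1.2}$$

The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line. Running time counts real operations and random draws.

### 1.2. Main Result

The algorithm receives $R$, a tolerance $\epsilon$, a noise bound $\eta>0$, a budget $V\ge16$, and $\theta,\delta\in(0,1)$. Put

$$\rho=c\,\theta^2\epsilon,\qquad \ell=\theta^{-1}\log(V/\delta).$$

Our only assumption is that, for some matrix $L$ not revealed to the algorithm,

$$f\in\mathcal L_\eta(\mathbb R^m,L),\qquad V_\rho(L)\le V,\qquad \eta\le\frac{\rho}{\log\log V}.\tag{1.3}$$

**Theorem 1.1.** *There is a randomized algorithm that, under (1.3) and with probability at least $1-\delta$, evaluates $f$ at most*

$$n=(V+m)\,V^\theta\,\ell^{C}$$

*times, runs in time polynomial in $n$, and returns a function $\tilde f$ and a matrix $\widehat L$ such that:*

1. *$|f(x)-\tilde f(x)|\le\epsilon$ for every $x\in\mathcal D$.*
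2. *$f\in\mathcal L_{2\epsilon}(\mathcal D,\widehat L)$ and $N_\epsilon(\mathcal D;\widehat L)\le V^\theta N_\rho(\mathcal D;L)$.*
3. *If $\theta\le1/\log V$, then $\sigma_i(\widehat L)\le C\theta^{-1/2}\sigma_i(L)$ for every $i$. In particular, $\operatorname{rank}\widehat L\le\operatorname{rank}L$.*
4. *Every query has norm at most $CR\sqrt{(m+\log(n/\delta))/(\theta\log V)}$.*

The surrogate $\tilde f$ also determines, to within $\epsilon$, the supremum of $f$ on $\mathcal D$ and its mean under any probability measure on $\mathcal D$.

Two choices of $\theta$ are useful. A small constant gives the cost $(V+m)V^\theta$, up to logarithms, and tolerates noise of order $\epsilon/\log\log V$. The choice $\theta=1/\log V$ gives the cost $V+m$, up to logarithms, and preserves the rank. It tolerates noise of order $\epsilon/(\log^2V\log\log V)$. Neither noise threshold depends on $m$. Section 6 gives lower bounds for the cost and the query radius.

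### 1.3. Connection to Ridge Functions

Fine-scale roughness can be treated as noise, so the theorem covers ridge profiles that are nowhere differentiable.

**Corollary 1.2.** *Fix $r\ge1$ and $\alpha\in(0,1]$, and let $\epsilon$ be sufficiently small in terms of $r$ and $\alpha$. Suppose $f(x)=g(U^\top x)+\xi(x)$, where $U\in\mathbb R^{m\times r}$ has orthonormal columns,*

$$|g(a)-g(b)|\le\|a-b\|^\alpha,\qquad |\xi|\le\epsilon/\log^3(1/\epsilon).$$

*Then $(\epsilon^{-r/\alpha}+m)\log^{C(r,\alpha)}(1/\epsilon)$ evaluations and polynomial time suffice to find, with probability $0.99$, a uniform $\epsilon$-approximation of $f$ on the unit ball and a $2\epsilon$-Lipschitz matrix there of rank at most $r$.*

*Proof.* Let $t=\epsilon/\log^3(1/\epsilon)$. Since $s^\alpha\le t+t^{1-1/\alpha}s$ for all $s\ge0$, we have $f\in\mathcal L_{3t}(\mathbb R^m,L)$ with $L=t^{1-1/\alpha}UU^\top$. Take $V=t^{-r/\alpha}$ and $\theta=1/\log V$. Then $\rho/t$ grows like $\log(1/\epsilon)$. For small $\epsilon$ this gives $3t\le\rho/\log\log V$ and $V_\rho(L)\le(1+t^{-1/\alpha}t/\rho)^r\le V$. Apply Theorem 1.1. ∎

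### 1.4. Comparison to Earlier Methods

Cohen et al. [4] recover ridge functions of one combination with nonnegative weights. Fornasier, Schnass, and Vybíral [5] and Tyagi and Cevher [6] treat several combinations using finite differences. They require a twice differentiable profile and a lower bound on the nonzero eigenvalues of the mean gradient outer-product (MeGO) matrix. Without such assumptions, uniform recovery from queries inside the domain suffers from the curse of dimensionality [7, 8].

Diakonikolas et al. [9] estimate a smoothed MeGO matrix from queries and allow arbitrary corruptions, a more general noise model than ours. Their guarantee is in Gaussian mean square, and their running time is $\mathrm{poly}(m)\,O(r)^{\mathrm{poly}(1/\epsilon)}$. Recent agnostic learners that use random samples also restrict the input distribution [10]. We know of no earlier polynomial-time method that attains the optimal exponent of $1/\epsilon$ in the uniform norm with noise comparable to $\epsilon$.

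Several of our ingredients are borrowed.

- Stretching a smoothing kernel along directions estimated to be inactive is due to Hristache et al. [11]; see also [12].
- The determinant potential is standard in online learning and streaming [13, 14].
- The entropy identity of Section 3 is due to Föllmer [15]; see [16]. Eldan [17] uses it to study measures whose log-densities have few gradient directions, and Zahm et al. [18] relate gradient outer-products to relative entropy.
- The adaptive table of Section 5.2 resembles Pope's tabulation method [19].

The new step turns one noisy discrepancy into directions that provably belong mostly to $L$ (Lemma 2.1 and Theorem 3.3).

### 1.5. Outline and Limitations

We maintain a trial metric. If it is too small, then some Gaussian adapted to it sees $f$ vary (Section 2). From that Gaussian we extract active directions (Section 3) and enlarge the metric along them. Only $O(\log V)$ enlargements can occur (Section 4). Section 5 builds the designs, including one that stays near $\mathcal D$.

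The constants in our proofs are large, and we make no claim about practical performance. We do not know whether the factor $\log\log V$ can be removed.

## 2. Detecting Variation

Two nearby points with different values show that $f$ varies. In high dimension, however, they say almost nothing about the direction of variation. We need instead a Gaussian under which the variation is not too rare. Call a probability law $\gamma$ *$(w,p)$-spread* if, for some level $a$,

$$\gamma\{f\le a\}\ge p\qquad\text{and}\qquad\gamma\{f\ge a+w\}\ge p.$$

Given $\Psi\ge1$, an integer $1\le k\le\Psi$, and $\omega>0$, set

$$w=\frac{\omega}{24k},\qquad p=e^{-11\Psi/k},\qquad \mathcal S_\omega=\Bigl\{\frac{\omega\,e^{-i/(2k)}}{\sqrt{k\Psi}}:\ i=0,\dots,\lceil k\Psi\rceil\Bigr\}.\tag{2.1}$$

We write $\mathrm{KL}$ for relative entropy.

### 2.1. A Chain of Gaussians

**Lemma 2.1.** *Let $f\in\mathcal L_\eta(\mathbb R^m,L)$ with $\eta\le w$ and $\log\det(I+96^2L^\top L)\le\Psi$. Suppose $|f(y)-f(x)|\ge\omega\ge\|y-x\|$. Then $\mathcal N(z,s^2I)$ is $(6w,p)$-spread for some $s\in\mathcal S_\omega$ and some $z=x+\frac jk(y-x)$ with $j\in\{0,\dots,k\}$.*

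*Proof.* We join the point masses at $x$ and $y$ by a chain of Gaussians whose consecutive members are close as seen through $L$.

*Scales.* Let $s_0=\max\mathcal S_\omega$ and $b=s_0/96$. Put $\phi(t)=t$ for $t\le1$ and $\phi(t)=1+\log t$ for $t>1$. With $\sigma_i=\sigma_i(L)$, define

$$\psi(s)=\sum_i\phi(\sigma_i^2s^2/b^2).$$

Since $\phi(t)\le2\log(1+t)$, we have $\psi(s_0)\le2\Psi$. Since $\phi(t)-\phi(te^{-1/k})\le\phi(t)/k$, the values of $\psi$ at neighboring scales differ by at most $2\Psi/k$. At the smallest scale,

$$\psi\le e^{-\Psi}\operatorname{tr}(96^2L^\top L)\le1\le2\Psi/k.$$

Set $t_0=0$. For $1\le j\le k$, let $t_j$ be the largest scale in $\mathcal S_\omega$ with $\psi(t_j)\le2j\Psi/k$. Then $t_k=s_0$ and $\psi(t_j)-\psi(t_{j-1})\le4\Psi/k$.

The chain first runs through $\mathcal N(x,t_j^2I)$ for $j=0,\dots,k$. It then moves the center to $y$ in $k$ equal steps at scale $s_0$, and finally descends through $\mathcal N(y,t_j^2I)$. It has $3k$ links.

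*Links.* Let $\gamma$ and $\gamma'$ be the ends of a link, where $\gamma$ has the larger scale if the scales differ. We claim that there are coupled vectors $X$ and $X'\sim\gamma'$ with

$$\mathrm{KL}(\operatorname{law}X\,\|\,\gamma)\le2\Psi/k,\qquad \mathbb E\|L(X-X')\|^2\le w^2/4.\tag{2.2}$$

If the link moves the center, take $X=X'$. The relative entropy is $\|y-x\|^2/(2k^2s_0^2)\le\Psi/(2k)$.

If the link joins scales $s'\le s$ at a center $z$, work in the right singular basis of $L$. Let $d_i$ be the point of $[s',s]$ closest to $b/\sigma_i$, with $d_i=s$ when $\sigma_i=0$. For a standard Gaussian $Z$, set $X_i=z_i+d_iZ_i$ and $X'=z+s'Z$. The definition of $\phi$ gives

$$\phi\Bigl(\frac{\sigma_i^2s^2}{b^2}\Bigr)-\phi\Bigl(\frac{\sigma_i^2s'^2}{b^2}\Bigr)=\frac{\sigma_i^2(d_i^2-s'^2)}{b^2}+\log\frac{s^2}{d_i^2},$$

and both terms on the right are nonnegative. The relative entropy is therefore at most $\frac12\sum_i\log(s^2/d_i^2)\le2\Psi/k$. Also,

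$$\mathbb E\|L(X-X')\|^2\le\sum_i\sigma_i^2(d_i^2-s'^2)\le4b^2\Psi/k=w^2/4.$$

This proves (2.2).

*Medians.* Fix a median of $f$ under each law in the chain. The first and last are $f(x)$ and $f(y)$. Hence on some link the medians $a$ and $a'$, under $\gamma$ and $\gamma'$, differ by at least $\omega/(3k)=8w$. Replacing $f$ by $-f$ if necessary, assume $a'\ge a+8w$.

By (2.2), $\|L(X-X')\|>w$ has probability at most $1/4$. So with probability at least $1/4$,

$$f(X)\ge a'-w-\eta\ge a+6w.$$

The data processing inequality, applied to the event $E=\{f\ge a+6w\}$, gives $\frac14\log(1/\gamma(E))\le2\Psi/k+\log2$. Thus $\gamma(E)\ge p$, while $\gamma\{f\le a\}\ge1/2$. ∎

### 2.2. A Sampling Test

To test whether $\gamma$ is spread, evaluate $f$ at $\lceil8p^{-2}\log(2/\delta)\rceil$ independent draws from $\gamma$. Let $a$ be the least number such that a fraction at least $p/2$ of the values are at most $a$. The test *passes* if a fraction at least $p/2$ of the values are at least $a+w$.

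The Dvoretzky–Kiefer–Wolfowitz inequality [20] says that the empirical distribution function of $N$ draws has uniform error above $t$ with probability at most $2e^{-2Nt^2}$. Taking $t=p/4$, the following hold with probability at least $1-\delta$:

- If $\gamma$ is $(w,p)$-spread, the test passes.
- If the test passes, $\gamma$ is $(w,p/4)$-spread at the computed level $a$.

The number of evaluations does not depend on $m$.

## 3. Computing Active Directions

### 3.1. A Motivating Example

Consider $f(x)=N^{-1}\sum_{j=1}^N\cos(2^ja^\top x)$. This ridge function varies by an amount of order one, but each scale contributes only $1/N$. Noise of size $2/N$ can change the direction of any one term. It cannot change them all. This suggests pooling gradients over all scales in a way that charges the noise only once. Relative entropy provides such a pooling.

### 3.2. An Entropy Identity

Let $Z$ be standard Gaussian, with law $\gamma_0$. Let $q:\mathbb R^m\to\mathbb R$ be bounded between two positive constants, and let $\nu$ be the probability measure proportional to $q\gamma_0$. For $u\in(0,1]$ and $X\sim\nu$ independent of $Z$, define

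$$v_u(y)=\nabla\log\mathbb E\,q(y+\sqrt uZ),\qquad Y_u=(1-u)X+\sqrt{u(1-u)}\,Z.$$

**Lemma 3.1** (after Föllmer [15]). *If $\nu^0$ and $v^0_u$ are built in the same way from another such function $q^0$, then*

$$\int_0^1\mathbb E\|v_u(Y_u)-v_u^0(Y_u)\|^2\,du=2\,\mathrm{KL}(\nu\,\|\,\nu^0).$$

*Proof.* Let $W_t$ be Brownian motion. Consider the martingale $\Lambda_t=\mathbb E[q(W_1)\mid W_t]/\mathbb Eq(W_1)$, and define $\Lambda^0_t$ likewise. Write $v=v_{1-t}(W_t)$ and $v^0=v^0_{1-t}(W_t)$.

Reweight Wiener measure by $\Lambda_1$. Then $W_1\sim\nu$ and the Brownian bridges are unchanged, so $W_t$ has the law of $Y_{1-t}$. By Girsanov's theorem, $dW=v\,dt+d\widetilde W$ for a Brownian motion $\widetilde W$. Itô's formula gives

$$d\log(\Lambda_t/\Lambda_t^0)=(v-v^0)^\top d\widetilde W+\tfrac12\|v-v^0\|^2dt.$$

The drifts are bounded on $[0,t]$ for each $t<1$, so the stochastic integral has mean zero. Take expectations and let $t\to1$. The left side is bounded, and by martingale convergence its mean tends to $\mathrm{KL}(\nu\|\nu^0)$. ∎

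### 3.3. Choosing a Tilt

We apply the identity to $q=e^{\lambda\varphi}$, where $\varphi$ takes values in $[0,1]$. Write $\nu_\lambda$ for the resulting measure and $D(\lambda)=\mathrm{KL}(\nu_\lambda\|\gamma_0)$. Given $B\ge1$, let

$$J=\lceil\log_2(4B)\rceil,\qquad \mathcal T=\{\pm2,\pm4,\dots,\pm2^J\},\qquad \tau(\lambda)=\frac{|\lambda|}{16J}+\frac{\lambda^2}{32\cdot2^J}.\tag{3.1}$$

**Lemma 3.2.** *If $\gamma_0\{\varphi=0\}$ and $\gamma_0\{\varphi=1\}$ are both at least $e^{-B}$, then $D(\lambda)\ge\tau(\lambda)$ for some $\lambda\in\mathcal T$.*

*Proof.* Let $\kappa(\lambda)=\log\mathbb Ee^{\lambda\varphi(Z)}$ and $G(\lambda)=\kappa(\lambda)/\lambda$. Then $D=\lambda\kappa'-\kappa$ is nondecreasing in $|\lambda|$ on each half-line, and $G'=D/\lambda^2$.

The hypothesis gives $G(2^J)\ge3/4$ and $G(-2^J)\le1/4$. Hoeffding's lemma gives $G(1)-G(-1)=\kappa(1)+\kappa(-1)\le1/4$. Splitting the integral into dyadic intervals,

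$$\frac14\le\int_{1\le|\lambda|\le2^J}\frac{D(\lambda)}{\lambda^2}\,d\lambda\le\sum_{\lambda\in\mathcal T}\frac{D(\lambda)}{|\lambda|}.$$

Since $\sum_{\lambda\in\mathcal T}\tau(\lambda)/|\lambda|<1/4$, the claim follows. ∎

### 3.4. A Multiscale Outer-Product Matrix

The next theorem finds a matrix of trace one that is concentrated on the directions where an unknown matrix $\bar A$ is large.

**Theorem 3.3.** *Let $B,\Psi\ge1$ and $\vartheta,\delta\in(0,1)$. Suppose $\varphi:\mathbb R^m\to[0,1]$ satisfies the hypothesis of Lemma 3.2 and belongs to $\mathcal L_{\bar\eta}(\mathbb R^m,\bar L)$. Suppose also that*

$$\bar\eta\le\frac{\vartheta}{2^8J},\qquad \bar A\succeq\frac{2^{11}B}{\vartheta}\bar L^\top\bar L,\qquad\|\bar A\|\le e^\Psi.$$

*There is an algorithm that knows neither $\bar L$ nor $\bar A$ and, with probability at least $1-\delta$, uses at most $m\,e^{CB}(\Psi/\vartheta)^4\log(2/\delta)$ evaluations of $\varphi$ to return $M\succeq0$ with*

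$$\operatorname{tr}M=1,\qquad\operatorname{tr}\bigl[(I+\bar A)^{-1}M\bigr]\le\vartheta.\tag{3.2}$$

*Each query has norm at most three times the largest norm of the standard Gaussian vectors drawn.*

*Proof.* Put $S=(I+\bar A)^{-1}$ and $\bar K=2^{11}B/\vartheta$. For $\lambda\in\mathcal T$, take $q=e^{\lambda\varphi}$ and define

$$M_\lambda=\int_{e^{-\Psi}}^1\mathbb E\bigl[v_u(Y_u)v_u(Y_u)^\top\bigr]du.$$

Write $\tau=\tau(\lambda)$. Since $2^J\le8B$, the hypotheses give

$$\lambda^2/\bar K\le\vartheta\tau/8,\qquad2|\lambda|\bar\eta\le\vartheta\tau/8.\tag{3.3}$$

*Every tilt has little noise.* Let $\varphi_0$ be the envelope (1.1) of $\varphi$, and take $q^0=e^{\lambda\varphi_0}$. The function $\log(q/q^0)$ has oscillation at most $|\lambda|\bar\eta$, so $\mathrm{KL}(\nu_\lambda\|\nu^0)\le|\lambda|\bar\eta$. By Lemma 3.1,

$$\int_0^1\mathbb E\|v_u-v_u^0\|^2du\le2|\lambda|\bar\eta,\tag{3.4}$$

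where both fields are evaluated at $Y_u$.

The function $y\mapsto\log\mathbb Eq^0(y+\sqrt uZ)$ has Lipschitz matrix $\lambda\bar L$. Hence $|\xi^\top v_u^0|\le|\lambda|\|\bar L\xi\|$ for every $\xi$. By the Cauchy–Schwarz inequality,

$$(\xi^\top v_u)^2\le\bigl(\lambda^2/\bar K+\|v_u-v_u^0\|^2\bigr)\,\xi^\top(I+\bar A)\xi.$$

Taking $\xi=Sv_u$ shows that $v_u^\top Sv_u\le\lambda^2/\bar K+\|v_u-v^0_u\|^2$. With (3.3) and (3.4), this yields

$$\operatorname{tr}(SM_\lambda)\le\vartheta\tau/4\qquad\text{for every }\lambda\in\mathcal T.\tag{3.5}$$

*Some tilt has a large signal.* Take $\lambda$ from Lemma 3.2. Lemma 3.1, with the constant function as the comparison, gives $\int_0^1\mathbb E\|v_u\|^2du\ge2\tau$. The field $v^0_u$ of the envelope satisfies $\|v_u^0\|^2\le\lambda^2e^\Psi/\bar K$. Therefore

$$\int_0^{e^{-\Psi}}\mathbb E\|v_u\|^2du\le2\lambda^2/\bar K+4|\lambda|\bar\eta\le\tau/2,$$

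and so

$$\operatorname{tr}M_\lambda\ge3\tau/2\qquad\text{for some }\lambda\in\mathcal T.\tag{3.6}$$

*Estimation.* Draw $\log u$ uniformly from $[-\Psi,0]$ and put $g=\sqrt u\,v_u(Y_u)$. Then $M_\lambda=\Psi\,\mathbb E[gg^\top]$. Differentiating the Gaussian kernel shows that, given $u$ and $Y_u$, the vector $g$ is the mean of the law proportional to

$$q(Y_u+\sqrt u\,z)\,\gamma_0(dz).\tag{3.7}$$

Let $\Gamma=e^{8B}$. Both $\nu_\lambda$ and (3.7) can be sampled exactly by rejection from $\gamma_0$. Each trial costs one evaluation and succeeds with probability at least $1/\Gamma$. The law (3.7) has density at most $\Gamma$ with respect to $\gamma_0$, so $\|g\|\le\Gamma$ and its second moment is at most $m\Gamma$.

Average $n_1$ draws from (3.7), and project the result onto the ball of radius $\Gamma$ to obtain $\hat g$. Then $\mathbb E\|\hat g-g\|\le(m\Gamma/n_1)^{1/2}$. Let $\widehat M_\lambda$ be the average of $n_2$ independent copies of $\Psi\hat g\hat g^\top$.

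For either $S'=I$ or $S'=S$, the estimate $\operatorname{tr}(S'\widehat M_\lambda)$ has bias at most $2\Psi\Gamma(m\Gamma/n_1)^{1/2}$. It is an average of independent terms in $[0,\Psi\Gamma^2]$. Choose

$$n_1=\lceil Cm\Gamma^3(\Psi J/\vartheta)^2\rceil,\qquad n_2=\lceil C\Gamma^4(\Psi J/\vartheta)^2\log(2J/\delta)\rceil.$$

Since $\tau\ge1/(8J)$, Hoeffding's inequality makes all $4J$ traces accurate to within $\vartheta\tau/2$ with probability at least $1-\delta/2$. A Chernoff bound keeps the total number of trials below $CJ\Gamma n_1n_2$ with the same probability.

Select any $\lambda$ with $\operatorname{tr}\widehat M_\lambda\ge\tau(\lambda)$; one exists by (3.6). By (3.5), $M=\widehat M_\lambda/\operatorname{tr}\widehat M_\lambda$ satisfies (3.2). Every query is a sum of at most three of the Gaussian vectors drawn, with coefficients in $[0,1]$. ∎

## 4. Computing a Lipschitz Matrix

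### 4.1. Parameters

Dividing $f$, $L$, $\eta$, and $\rho$ by $\epsilon$, we assume in Sections 4 and 5 that $\epsilon=1$. Set

$$\Psi=2\log V,\qquad\vartheta=\theta/6,\qquad k=\min\{\lfloor\Psi\rfloor,\lceil C_1/\theta\rceil\},\qquad B=13\Psi/k.$$

With $J$ as in (3.1), also set

$$K=2^{24}/\vartheta,\qquad\omega_0=2^{13}kJ\eta/\vartheta.$$

We choose the absolute constant $C_1$ so large that each factor $e^{C\Psi/k}$ in the costs below is $O(V^\theta)$. Then $k=O(1/\theta)$ and $J=O(\log\log V)$. For a sufficiently small $c$, assumption (1.3) therefore gives

$$\omega_0\le1,\qquad\rho\le\frac1{24\sqrt K},\qquad\sqrt{2k}\,\rho\le\frac1{24k}.\tag{4.1}$$

Until a call fails, our algorithms make at most $(V\ell)^C$ calls to randomized subroutines. We divide a failure probability of $\delta/2$ equally among these calls, which makes each logarithmic confidence factor $O(\ell)$. From now on we assume that every call succeeds.

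### 4.2. Updating the Metric

The trial metric is a positive definite matrix $P$, initially $P_0=I/(24R)^2$. The analysis compares it with the unknown matrix $A=KL^\top L$. Updates only increase $P$. By (1.3) and (4.1), we therefore always have

$$\log\det(I+P^{-1/2}AP^{-1/2})\le\log\det(I+P_0^{-1}A)\le\Psi.\tag{4.2}$$

Thus Lemma 2.1 applies after the change of variables $x\mapsto P^{1/2}x$. It then concerns the norm $\|\cdot\|_P$ and the laws $\mathcal N(z,s^2P^{-1})$. Its hypothesis $\eta\le w$ holds whenever $\omega\ge\omega_0$.

Suppose $\omega\ge\omega_0$, $s\in\mathcal S_\omega$, and $\mathcal N(z,s^2P^{-1})$ passes the test of Section 2.2 at level $a$. Define

$$\varphi(\zeta)=\min\Bigl\{1,\max\Bigl\{0,\frac{f(z+sP^{-1/2}\zeta)-a}{w}\Bigr\}\Bigr\}.$$

This function has Lipschitz matrix $\bar L=(s/w)LP^{-1/2}$ and noise level $\bar\eta=\eta/w$. Theorem 3.3 applies with $\bar A=P^{-1/2}AP^{-1/2}$, because of (4.2) and the inequalities

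$$p/4\ge e^{-B},\qquad\bar\eta\le\frac{24k\eta}{\omega_0}\le\frac\vartheta{2^8J},\qquad B(s/w)^2\le13\cdot24^2<2^{13}.$$

With the matrix $M$ that it returns, we *update*

$$P\leftarrow P+P^{1/2}MP^{1/2}.$$

An update costs at most $mV^\theta\ell^C$ evaluations.

**Lemma 4.1.** *There are at most $2\Psi$ updates, and at all times $\det(P+A)\le V^{2\theta/3}\det(P_0+A)$.*

*Proof.* An update multiplies $\det P$ by $\det(I+M)\ge1+\operatorname{tr}M=2$. By concavity of $\log\det$ and (3.2), it increases $\log\det(P+A)$ by

$$\log\det(I+\bar A+M)-\log\det(I+\bar A)\le\vartheta.$$

The nonnegative quantity $\log\det(P+A)-\log\det P$ starts at no more than $\Psi$. Each update lowers it by at least $\log2-1/6>1/2$. Hence there are at most $2\Psi$ updates, and $\det(P+A)$ grows by a factor of at most $e^{2\vartheta\Psi}=V^{2\theta/3}$. ∎

### 4.3. Covering Numbers

A bound on a determinant gives a bound on a design, with no factor depending on $m$.

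**Lemma 4.2.** *Let $0\prec Q_0\preceq Q$, $\Pi=(\det Q/\det Q_0)^{1/2}$, and $E=\{x:\|x\|_{Q_0}\le1/8\}$.*

1. *A subset of $E$ whose pairwise $Q$-distances exceed $1$ has at most $\Pi$ points.*
2. *One can efficiently draw $\lceil\Pi\log(\Pi/\delta)\rceil$ points of $2E$ that, with probability at least $1-\delta$, come within $Q$-distance $1$ of every point of $E$.*

*Proof.* Choose coordinates in which $Q=I$. Then $E$ has semiaxes $\sqrt{q_i}/8$, where $q_i\ge1$ and $\prod_i\sqrt{q_i}=\Pi$. Let $E'\subseteq E$ be the projection of $E$ onto the span of the semiaxes longer than $1/4$. Projection moves each point of $E$ by at most $1/4$. If there are no such semiaxes, both claims are immediate.

Otherwise, within this span, a ball of radius $1/4$ centered in $E'$ lies in $2E'$. It occupies a fraction at least $1/\Pi$ of the volume of $2E'$. So a subset of $E'$ whose pairwise distances exceed $1/2$ has at most $\Pi$ points, which proves the first claim.

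For the second, fix a maximal such subset and draw points uniformly from $2E'$. With probability at least $1-\delta$, each point of the subset is within $1/4$ of a draw. Every point of $E$ is then within $1/4+1/2+1/4$ of a draw. ∎

Our estimate of the Lipschitz matrix is

$$\widehat L=(P-2P_0)_+^{1/2},$$

where the subscript replaces negative eigenvalues by zero. Since $P_0$ is a multiple of the identity, for $x,y\in\mathcal D$ we have

$$\|\widehat L(x-y)\|\le\|x-y\|_P\le\|\widehat L(x-y)\|+\sqrt2/12.\tag{4.3}$$

**Theorem 4.3.** *At all times, a subset of $\mathcal D$ whose pairwise $P$-distances exceed $1$ has at most $V^\theta N_\rho(\mathcal D;L)$ points. Consequently $N_1(\mathcal D;\widehat L)\le V^\theta N_\rho(\mathcal D;L)$. If $\theta\le1/\log V$, then $\sigma_i(\widehat L)\le\sqrt K\sigma_i(L)$ for every $i$.*

*Proof.* Cover $\mathcal D$ by $N_\rho(\mathcal D;L)$ balls with centers $x_j\in\mathcal D$. By (4.1), a point $x\in\mathcal D$ in the $j$th ball satisfies

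$$\|x-x_j\|^2_{P_0+A}\le1/144+1/576<1/64.$$

Apply Lemma 4.2 with $Q_0=P_0+A$ and $Q=P+A$. By Lemma 4.1, each ball contains at most $V^{\theta/3}$ points of the subset. A maximal such subset is a $1$-cover in $\|\cdot\|_P$, and hence for $\widehat L$ by (4.3).

Now let $\theta\le1/\log V$. The eigenvalues of $(P_0+A)^{-1}(P+A)$ are at least $1$, and their product is at most $e^{2/3}<2$. Thus $P+A\preceq2(P_0+A)$, that is, $P-2P_0\preceq A$. Weyl's monotonicity theorem gives the last claim. ∎

## 5. Design of Experiments

Call $(x,y)$ a *violation* if $\|x-y\|_P\le1$ and $|f(x)-f(y)|>1$. Where there are no violations, nearest-neighbor interpolation on a $1$-cover has error at most $1$. It remains to decide where to look for them.

### 5.1. Uniform Approximation

A violation may occupy a tiny region. However, we do not need to locate it: any center with nearly the same image under $L$ serves equally well.

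**Lemma 5.1.** *Let $z\sim\mathcal N(0,(R^2k/\Psi)I)$ and $\|z_0\|\le6R$. Then $\|L(z-z_0)\|\le1/(24k)$ with probability at least $e^{-18\Psi/k}/(2V)$.*

*Proof.* Let $t=\sqrt{2k}\rho$, which is at most $1/(24k)$ by (4.1). A Gaussian integral gives

$$\mathbb E\exp(-\Psi\|Lz\|^2/t^2)=1/V_\rho(L)\ge1/V.$$

The integrand is at most $1$, and it is at most $V^{-2}$ when $\|Lz\|>t$. Hence $\Pr\{\|Lz\|\le t\}\ge1/(2V)$.

Translating a symmetric set by $z_0$ multiplies its measure under $\mathcal N(0,\sigma^2I)$ by at least $e^{-\|z_0\|^2/(2\sigma^2)}$. This follows by averaging the densities at $z_0+z$ and $z_0-z$. Here that factor is at least $e^{-18\Psi/k}$. ∎

**Algorithm 1.** Use (2.1) with $\omega=1$, and start from $P=P_0$.

1. Draw $\lceil C\ell Ve^{18\Psi/k}\rceil$ independent centers $z$ as in Lemma 5.1.
2. Test $\mathcal N(z,s^2P^{-1})$ for every center $z$ and every $s\in\mathcal S_1$. If some test passes, make one update and return to step 1.
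3. Draw the design of Lemma 4.2 with $Q_0=P_0$ and $Q=P$, and evaluate $f$ on it. Return $\widehat L$ and the nearest-neighbor interpolant $\tilde f$ in $\|\cdot\|_P$.

*Proof of Theorem 1.1.* Suppose that, at the start of a round, the ball of radius $6R$ contains a violation. By Lemma 2.1, some law $\mathcal N(z_0,s^2P^{-1})$ with $\|z_0\|\le6R$ and $s\in\mathcal S_1$ is $(6w,p)$-spread. By Lemma 5.1, some center satisfies $\|L(z-z_0)\|\le w$, except with probability $e^{-C\ell/2}$. Moving the center from $z_0$ to $z$ changes each value of $f$ by at most $w+\eta\le2w$. So $\mathcal N(z,s^2P^{-1})$ is $(2w,p)$-spread, and its test passes.

By Lemma 4.1, the algorithm reaches step 3 within $2\Psi+1$ rounds. By the preceding paragraph, the ball of radius $6R$ then contains no violation. In Lemma 4.2, the sets $E$ and $2E$ are the balls of radii $3R$ and $6R$. Every $x\in\mathcal D$ is thus within $P$-distance $1$ of a design point in the larger ball. This proves claim 1.

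For $x,y\in\mathcal D$, cut the segment between them into at most $1+\|x-y\|_P$ pieces of $P$-length at most $1$. No piece is a violation, so (4.3) gives

$$|f(x)-f(y)|\le1+\|x-y\|_P\le2+\|\widehat L(x-y)\|.$$

Together with Theorem 4.3, this proves claims 2 and 3.

The tests use at most $Ve^{40\Psi/k}\ell^C$ evaluations, and the updates use at most $mV^\theta\ell^C$. For the final design, $\Pi^2\le\det(P+A)/\det P_0\le V^{2+2\theta/3}$. These give the stated total. All other work is linear algebra and comparison of distances.

Finally, the algorithm draws $O(n)$ standard Gaussian vectors. With probability at least $1-\delta/4$, all have norm at most $C\sqrt{m+\log(n/\delta)}$. The centers scale these vectors by $R\sqrt{k/\Psi}$, and the tests and updates scale them by at most $24R/\sqrt{k\Psi}$. Since $k=O(1/\theta)$, these queries satisfy claim 4. So do the final design points, because $n\ge V$. ∎

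### 5.2. Staying Near the Domain

Some models cannot be evaluated far from $\mathcal D$. Uniform recovery is then intractable (Theorem 6.1), so we allow a small exceptional set. The input distribution is arbitrary and is accessed only by drawing points from it. The leading term in the cost is now the covering number of $\mathcal D$ itself. We state the result in the original units.

**Theorem 5.2.** *Assume (1.3), and let $\mu$ be any probability measure on $\mathcal D$. There is an algorithm that, with probability at least $1-\delta$, returns $\tilde f$ with $\mu\{|f-\tilde f|>\epsilon\}\le\delta$ using at most*

$$V^\theta N_\rho(\mathcal D;L)+\bigl(mV^\theta+\delta^{-1}+\log(\epsilon/\eta)\bigr)\ell^C$$

*evaluations, in time polynomial in this number. All queries lie within distance $R\sqrt m\,(\eta/\epsilon)\,\ell^C$ of the convex hull of $\mathcal D$.*

*Proof.* Again take $\epsilon=1$. Keep a table of evaluated points, initially empty, and let $\tilde f$ be its nearest-neighbor interpolant in $\|\cdot\|_P$. Call a point *covered* if it is within $P$-distance $1$ of the table. With $n_0=\lceil2\delta^{-1}\log(32V^2/\delta)\rceil$, repeat the following steps.

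1. Draw points from $\mu$. Evaluate and store each uncovered one, and continue until $n_0$ consecutive draws are covered.
2. Evaluate $f$ at $n_0$ fresh draws. If no covered draw has $|f-\tilde f|>1$, stop.
3. Otherwise we have a violation, so $|f(x)-f(y)|\ge\omega\ge\|x-y\|_P$ with $\omega=1$. While $\omega\ge2\omega_0$, bisect the segment, keep the half with the larger change in $f$, and halve $\omega$. Both inequalities persist.
4. Test the Gaussians listed in Lemma 2.1. At least one passes. Use it to update $P$.

Since $P$ only increases, table points remain more than $1$ apart. Theorem 4.3 bounds their number by $V^\theta N_\rho(\mathcal D;L)$. There are at most $2\Psi+1$ rounds, which gives the stated cost.

Lemma 4.2 also bounds the size of the table by $(\det P/\det P_0)^{1/2}\le V^2$. The algorithm therefore passes through at most $2V^2$ states of the table and metric. A state whose uncovered set has mass above $\delta/2$ completes step 1 with probability at most $e^{-n_0\delta/2}$. The same bound holds in step 2 for a state whose covered but inaccurate set has mass above $\delta/2$. The total probability of these events is at most $\delta/8$.

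The Gaussians in step 4 are centered in the convex hull of $\mathcal D$ and have $s\le2\omega_0\le\eta\ell^C$. With probability at least $1-\delta/4$, all standard Gaussian vectors drawn have norm at most $C\sqrt{m\ell}$. Since $\|P^{-1/2}\|\le24R$, the last claim follows. ∎

For a noise-free function, we may supply any small $\eta>0$. The queries then lie in an arbitrarily thin neighborhood of the convex hull, at only logarithmic extra cost.

## 6. Algorithm Complexity

How much of Theorem 1.1 could be improved? The error cannot be below $\eta/2$, because every Borel function with values in $[0,\eta]$ belongs to the class. The following bounds address the cost and the query radius. They use standard fooling arguments, the third in the manner of [7, 8].

**Theorem 6.1.** *Suppose a randomized algorithm makes at most $n$ evaluations and, for every function in a given class, has uniform error at most $\epsilon$ on $\mathcal D$ with probability at least $3/4$.*

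1. *If the class is $\mathcal L_0(\mathbb R^m,L)$ for a known $L$, then $n\ge N_{3\epsilon}(\mathcal D;L)$.*

*Now let $\mathcal D$ be the ball of radius $R$. Let the class consist of the noise-free functions having a rank-one Lipschitz matrix of norm at most $4\epsilon/R$.*

2. *For all sufficiently large $m$, we have $n\ge m/2$.*
3. *If every query has norm at most $R'$, then $R'\ge R\sqrt{m/(8\log(2n))}$.*

*Proof.* For claim 1, choose a maximal set of points $x_j\in\mathcal D$ whose pairwise $L$-distances exceed $3\epsilon$. It has at least $N_{3\epsilon}(\mathcal D;L)$ points. Let $f=\sum_j\pm(3\epsilon/2-\|L(x-x_j)\|)_+$ with independent random signs. The supports are disjoint, so each query reveals at most one sign. An unrevealed sign causes failure with probability at least $1/2$.

For claim 2, let $f(x)=g^\top x$ with $g\sim\mathcal N(0,4\epsilon^2I/(mR^2))$, and suppose $n<m/2$. Given the queries and answers, the component $g_\perp$ orthogonal to the queries is a centered Gaussian in more than $m/2$ dimensions. With probability tending to $1$ as $m$ grows, $\|g\|\le4\epsilon/R$ and $R\|g_\perp\|>\epsilon$. In that event no output is accurate for both signs of $g_\perp$. The failure probability is therefore at least $1/2-o(1)$.

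For claim 3, let $f(x)=\pm(4\epsilon/R)(a^\top x-R/2)_+$, with a random sign and $a$ uniform on the unit sphere. Consider the queries made when all answers are zero. By the spherical cap bound, $f$ is nonzero at each of them with probability at most $\exp(-mR^2/(8R'^2))$. If the claimed inequality fails, then all answers are zero with probability greater than $1/2$. In that event the algorithm fails for one of the two signs, since $\sup_{\mathcal D}|f|=2\epsilon$. ∎

By (1.2) and claims 1 and 2, the cost in Theorem 1.1 for a rank-$r$ matrix on the ball, with a tight budget $V$, is optimal up to the factor $2^{r/2}V^\theta\ell^C$ and the change of tolerance from $\epsilon$ to $\rho$. By claim 3, when $\theta$ and $\delta$ are fixed and $m\le V\le e^m$, the query radius is optimal up to a constant factor.
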